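# The Price of an Unknown Bias Span When Every Time Window Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In average-reward reinforcement learning, not knowing the span $H$ of the optimal bias function appears to be cheap. Zamir, Zurek and Chen (2026) showed that it only raises a lower-order term of the regret from $H$ to $H^2$. We show that this guarantee forces long stretches without reward, and we determine the price of an unknown span when regret must be small on every time window. For Markov decision processes with $S\ge3$ states, the optimal bound on windows of length $L$ scales as
$$H^{S-2}\sqrt L+H^{2S-2},$$
whereas $\sqrt{HL}$ is attainable when $H$ is known. Both exponents are exact. In particular, the price reaches the leading term, and no sublinear window bound is polynomial in both $H$ and $S$. When rewards are deterministic and known, the second exponent is still exact and the first is determined to within one. The upper bound comes from a polynomial-time algorithm that tests its guess of the span with randomly aborted probes.

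## 1 Introduction

A learner in an average-reward Markov decision process (MDP) acts along a single trajectory of length $T$. With $S$ states, $A$ actions and optimal bias span $H$, the minimax regret is $\widetilde\Theta(\sqrt{HSAT})$ for large $T$ (Jaksch et al., 2010; Boone and Zhang, 2024). The span is rarely known in advance, so it matters how much a learner loses by not knowing it.

Zamir et al. (2026) answered this for the total regret. Suppressing $S$, $A$ and logarithms, their algorithm FOCUS has regret $\sqrt{HT}+H$ when $H$ is known and $\sqrt{HT}+H^2$ when it is not. They also proved that the exponent $2$ cannot be lowered. Their proof uses a two-state MDP in which the learner must try an unrewarding action many times, in case it leads somewhere better.

In that example the tries can be spread thinly over the run, so that the learner never does badly for long. This matters in a continuing task, where a long period without reward can be far more harmful than the same loss in small installments. We ask whether such spreading is always possible:

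> *What does it cost not to know the span, if the regret must be small on every time window?*

| Guarantee | Span known | Span unknown |
|---|---|---|
| Whole run (Zamir et al., 2026) | $\sqrt{HT}+H$ | $\sqrt{HT}+H^2$ |
| Every window of length $L$ (Theorem 3.2) | $\sqrt{HL}$ | $H^{\max\{1/2,\,S-2\}}\sqrt L+H^{2S-2}$ |

**Table 1.** Regret bounds, omitting factors polynomial in $S$, $A$ and $\log T$. Corollary 3.7 shows that the exponents at the bottom right are optimal for $S\ge3$.

### 1.1 Contributions

We first show that exploration cannot be spread out at no cost. Every learner with total regret $\widetilde O(\sqrt{HT}+H^2)$ receives $\widetilde\Omega(\sqrt T)$ consecutive zero rewards, with constant probability, on some three-state MDP of span $1/2$.

We then characterize all attainable window bounds of the form $\widetilde O(H^\alpha\sqrt L+H^\beta)$. For fixed $S\ge3$ and $A\geq 2$, such a bound is attainable without knowledge of $H$ if and only if
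$$\alpha\ge S-1,\qquad\text{or}\qquad \alpha\ge S-2\ \text{ and }\ \beta\ge 2S-2 .$$
The exponent $2$ of Zamir et al. is thus the two-state case of $2S-2$. The condition on $\alpha$ has no counterpart for total regret. It means that a learner which behaves well on every window of easy MDPs cannot be minimax optimal after any polynomial burn-in.

The matching upper bound is the main technical work. Our algorithm accepts a guess of the span, and its guarantee degrades at the optimal rate when the guess is too small.

### 1.2 Related Work

**Unknown span.** Span-constrained optimism originates with Bartlett and Tewari (2009) and was made efficient by Fruit et al. (2018a). Fruit et al. (2018b) showed that, without prior knowledge, logarithmic regret is incompatible with polynomial burn-in in weakly communicating MDPs. Boone and Zhang (2024) attained the minimax rate without knowing the span. With a generative model, an unknown span has no polynomial cost (Zurek and Chen, 2025). The closest work is Zamir et al. (2026), whose two-state construction we extend. None of these results concerns windows.

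**Regret localized in time.** Regret on all intervals is standard in adversarial online learning (Daniely et al., 2015), where the difficulty is a changing environment. Our environment is stationary. Boone and Gaujal (2023, 2025) drew attention to long periods of suboptimal play in MDPs. They bound the asymptotic expected regret after exploration times, logarithmically for ergodic MDPs and for communicating MDPs with prior information on the transition support. They do not study adaptation to the span.

**Related techniques.** Trade-offs between guarantees on simple and complex instances appear in Lattimore (2015) and Marinov and Zimmert (2021). Chains with resets are classical hard cases for undirected exploration (see Koenig and Simmons, 1993), and our window requirement makes them hard for every learner. Our probes resemble temporally extended $\varepsilon$-greedy exploration (Dabney et al., 2021) and the randomly scheduled tests of Auer et al. (2019) and Wei and Luo (2021). To our knowledge, the rule for aborting probes and its analysis are new.

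## 2 Preliminaries

**MDP basics.** The state space $\mathcal S$ and action space $\mathcal A$ have sizes $S,A\ge2$. At time $t$ the learner plays $a_t$ in state $s_t$, receives $R_t\in[0,1]$ with mean $r(s_t,a_t)$, and moves to $s_{t+1}\sim P_{s_t,a_t}$. Given the past, the law of $(R_t,s_{t+1})$ depends only on $(s_t,a_t)$.

By default both $r$ and $P$ are unknown, as in Jaksch et al. (2010). In the *known-reward model* of Zamir et al. (2026), $R_t=r(s_t,a_t)$ and $r$ is given. Our upper bounds hold in both models.

All MDPs are weakly communicating. Hence the optimal gain $\rho^\star$ is a scalar, and the optimal bias $h^\star$ satisfies (Puterman, 1994)
$$\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{s,a}h^\star\}.\tag{1}$$
We write $\|f\|_{\rm sp}=\max f-\min f$, call $\|h^\star\|_{\rm sp}$ the span of the MDP, and set $H=\max\{1,\|h^\star\|_{\rm sp}\}$.

**Window regret.** A *window* is a set $I$ of consecutive times in $[T]=\{1,\dots,T\}$. Its regret is
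$$\operatorname{Reg}(I)=\sum_{t\in I}(\rho^\star-R_t).$$
We seek bounds that hold for all windows simultaneously with high probability. By a union bound, this is equivalent to a bound for each fixed window with polylogarithmic dependence on the inverse failure probability. A *learner* may be randomized and may depend on $S$, $A$ and $T$.

**Additional notation.** We write $\mathbb V(p,f)$ for the variance of $f$ under $p$, and $x_\pm=\max\{\pm x,0\}$. The symbol $\lesssim$ hides universal constants. The notation $\widetilde O$ also hides powers of
$$U=\lceil\log(3SAT/\delta)\rceil,$$
where $\delta\in(0,1)$ is the failure probability. Finally, $\xi=1/T$ and $\kappa=\max\{1/2,S-2\}$.

## 3 Main Results

### 3.1 Algorithm

Our algorithm, SCOUT (Span-Checking Optimism Using Terminated probes), runs in count-doubling epochs as in Jaksch et al. (2010). At the start of an epoch, let $n(s,a)$ be the larger of $1$ and the number of earlier visits to $(s,a)$. Let $\widehat r$ and $\widehat P$ be the empirical estimates, chosen arbitrarily for unvisited pairs. Define
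$$\mathcal C(s,a)=\Big\{(r',p')\in[0,1]\times\Delta(\mathcal S):\ (r'-\widehat r(s,a))^2+\big\|\sqrt{p'}-\sqrt{\widehat P_{s,a}}\big\|_2^2\le\frac{3SU}{n(s,a)}\Big\}.$$
The epoch is *valid* if $(r(s,a),P_{s,a})\in\mathcal C(s,a)$ for every pair.

Let $\overline Q_V(s,a)$ and $\underline Q_V(s,a)$ be the maximum and minimum of $r'+p'V$ over $\mathcal C(s,a)$. Put $\overline{\mathcal T}V=\max_a\overline Q_V(\cdot,a)$ and $\underline{\mathcal T}V=\max_a\underline Q_V(\cdot,a)$. A *$B$-plan* is a pair $(g,V)\in[0,1]\times[0,B]^{\mathcal S}$ with
$$\underline{\mathcal T}V-2\xi\ \le\ g+V\ \le\ \overline{\mathcal T}V+2\xi.\tag{2}$$
A plan is thus a candidate solution of (1) that the data do not contradict.

**Lemma 3.1 (Planning).** *There is a procedure $\mathrm{Plan}(B)$ that evaluates $\overline{\mathcal T}$ and $\underline{\mathcal T}$ at most $O(SBT^2)$ times and either fails or returns a $B$-plan. In a valid epoch with $B\ge2H$, it returns a plan with $g\ge\rho^\star$.*

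---

**Algorithm 1: SCOUT.** Input: horizon $T$, failure probability $\delta$, span guess $H_0\ge1$.

Set $B\leftarrow2H_0$. In each epoch:

1. Double $B$ as long as $\mathrm{Plan}(B)$ fails. Let $(g,V)$ be the plan returned.
2. Define the *certified gap* $c(s,a)=\big(g+V(s)-\overline Q_V(s,a)-2\xi\big)_+$. No probe is active at first.
3. At step $u=1,2,\dots$ of the epoch, in the current state $s$:
   - **Launch.** With probability $\eta_u=1/\sqrt{Bu}$, draw a uniformly random policy $\pi:\mathcal S\to\mathcal A$. It becomes the active probe, replacing any earlier one.
   - **Abort.** If a probe $\pi$ is active, deactivate it with probability $\frac{c(s,\pi(s))}{B+c(s,\pi(s))}$.
   - **Act.** If a probe $\pi$ is still active, play $\pi(s)$. Otherwise play an action with $c(s,a)=0$, which exists by (2).
   - **Stop.** End the epoch if the pair $(s,a)$ just played has been played $n(s,a)$ times in this epoch.

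---

**Computational complexity.** Each evaluation of $\overline{\mathcal T}$ or $\underline{\mathcal T}$ consists of $SA$ convex programs in $S+1$ variables. If all epochs are valid, Lemma 3.1 gives $B\le\max\{2H_0,4H\}$. The number of such programs is then polynomial in $S,A,T,H_0$ and $H$.

### 3.2 Upper Bounds for Window Regret

**Theorem 3.2 (Window Regret of SCOUT).** *With probability at least $1-\delta$, the following hold for all windows $I$. If $H\le H_0$, then*
$$\operatorname{Reg}(I)\lesssim SU\sqrt{AH_0|I|}.$$
*If $H>H_0$, then with $z=AH/H_0$,*
$$\operatorname{Reg}(I)\lesssim (SAU)^{5/2}z^{\kappa}\sqrt{H_0|I|}+(SAU)^5H_0z^{2S-2},$$
*and consequently $\operatorname{Reg}(I)\lesssim(SAU)^{5/2}z^{S-1}\sqrt{H_0|I|}$.*

The proof is in Appendix C. The first case serves as the baseline for a known span, and we have not optimized the powers of $S$ and $A$. Choosing $H_0=A$ gives $z=H$, and hence the following.

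**Corollary 3.3 (Window Regret without Prior Knowledge).** *With $H_0=A$, with probability at least $1-\delta$, all windows satisfy*
$$\operatorname{Reg}(I)\le\widetilde O\Big(S^{5/2}A^3H^{\kappa}\sqrt{|I|}+S^5A^6H^{2S-2}\Big).$$

For $S=2$ this has the form $\sqrt{H|I|}+H^2$. With two states, the prior-free guarantee for the whole run therefore extends to every window. We show next that this fails as soon as there is a third state.

### 3.3 Lower Bounds for Window Regret

Our lower bounds constrain the learner only on the easiest MDPs.

**Definition 3.4.** For $\ell\ge1$, a learner is *$\ell$-steady* if, on every communicating MDP of span at most $1$, with probability at least $7/8$ it has $\operatorname{Reg}(I)\le\sqrt{\ell|I|}$ for all windows $I$.

For the next two theorems, fix $S,A\ge2$, a horizon $T$, an $\ell$-steady learner and a number $\bar H\ge4S\ell$. Put $\lambda=\bar H/(4S\ell)$.

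**Theorem 3.5 (Burn-In Lower Bound).** *In either reward model, there is a communicating MDP of span at most $\bar H$ on which*
$$\mathbb P\big(\operatorname{Reg}([L])\ge L/2\big)\ge3/4\qquad\text{for each }L\le\min\{T,\ \ell\lambda^{2S-2}/16\}.$$

When $T$ is large enough, some window therefore has $\operatorname{Reg}(I)/\sqrt{|I|}$ of order $\sqrt\ell\,\lambda^{S-1}$. SCOUT is $\widetilde O(S^2AH_0)$-steady, so the last bound of Theorem 3.2 matches this for every guess. Up to multiplying $\ell$ and $H$ by factors polynomial in $S,A,U$, a coefficient $\sqrt\ell$ on easy MDPs costs exactly $\sqrt\ell\,(H/\ell)^{S-1}$ at span $H\geq\ell$.

The next theorem shows that the loss persists after the burn-in, and that it affects the total regret.

**Theorem 3.6 (Leading-Term Lower Bound).** *Let $k=S-2$, or $k=S-3$ in the known-reward model. Suppose that $k\ge1$ and $12000\,S\sqrt\ell\le\lambda^k\le\sqrt T$. There is a communicating MDP of span at most $\bar H$ on which, with probability at least $1/2$,*
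$$\operatorname{Reg}([T])\ge\frac{\lambda^k}{6000\,S}\sqrt{T/\ell}.$$

For $\ell$ polylogarithmic in $T$, this covers horizons from a polynomial in $\bar H$ up to $\exp(\bar H^{\Omega(1)})$. Some upper limit is necessary, because the guess $H_0=\log T$ is correct once $T\ge e^H$.

### 3.4 The Price of Adaptivity

Fix $S$ and $A$. Call $(\alpha,\beta)\in[0,\infty)^2$ *attainable* if there is a constant $C$ such that, for every $T$, some learner has the following property. On every weakly communicating MDP, with probability at least $7/8$,
$$\operatorname{Reg}(I)\le C(\log 3T)^C\big(H^\alpha\sqrt{|I|}+H^\beta\big)\quad\text{for all windows }I.$$

**Corollary 3.7 (Attainable Exponents).** *Let $S\ge3$. The pair $(\alpha,\beta)$ is attainable if and only if $\alpha\ge S-1$, or $\alpha\ge S-2$ and $\beta\ge2S-2$. In the known-reward model this condition is sufficient, and it is necessary once $\alpha\ge S-2$ is relaxed to $\alpha\ge S-3$.*

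The obstruction also applies to requirements much weaker than square-root window regret.

**Corollary 3.8 (Long Stretches without Reward).** *The following hold in either reward model, with $A=2$.*

1. *Let $b\ge1$ and $T\ge64b^3$. Suppose a learner has $\operatorname{Reg}([T])\le b(\sqrt{HT}+H^2)$ with probability at least $15/16$ on every communicating three-state MDP. Then on one such MDP of span $1/2$, with probability at least $1/2$, it receives more than $\sqrt T/(2048b^2)$ consecutive zero rewards.*
2. *There are no constants $C\geq1$ and $\omega\in[0,1)$ such that, for all $S$ and $T$, some learner has $\operatorname{Reg}(I)\le(SH\log 3T)^C|I|^\omega$ for all windows, with probability at least $7/8$ on every communicating MDP.*

Part 1 applies, with $b$ polylogarithmic in $T$, to the prior-free guarantee of FOCUS (Zamir et al., 2026, Corollary 3.7).

## 4 Technical Highlights

This section is informal. Complete proofs are in the appendices.

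### 4.1 Why Aborted Probes Suffice

A probe accumulates certified gaps of about $B$ before it is aborted. A window of length $L$ inside an epoch contains at most about $\sqrt{L/B}$ launches. Probing therefore costs about $\sqrt{BL}$ relative to the planned gain $g$.

It remains to show that an epoch with $\varepsilon=\rho^\star-g>0$ ends quickly. Under an optimal policy, $W=h^\star-V$ drifts upward by $\varepsilon$ plus the gap, while a probe is aborted at rate about $\text{gap}/B$. So $e^{W/B}$, set to zero upon abortion, is nearly a submartingale. Its range is exponential in $H/B$, which is too large.

However, $W$ takes only $S$ values. We compound once for each gap between consecutive values, using the factor $1+\text{gap}/B$. The resulting convex, piecewise linear potential has the same drift inequality, and its range is only $O((H/B)^{S-1})$. Every launch of the optimal policy adds to this potential, and only estimation error removes from it. The total estimation error within an epoch is bounded, so the epoch must end.

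Two refinements give the exact leading exponent. First, estimation error hurts only where the certified gap is zero. No abortion is possible there, so we may use the smaller, left-hand slope of the potential. This saves one factor of $H/B$. Second, we add a small quadratic function of $V$ to $W$, whose drift pays for the variance in the confidence widths.

### 4.2 Proof Sketch for the Lower Bounds

Consider a corridor of $S-1$ states leading to a summit. Each advance takes about $K\approx H/S$ unrewarded attempts, and collecting a reward in the corridor sends the learner back to the start. If the summit is worthless, the span is at most $1$.

A steady learner can make only $O(\ell)$ attempts in a row. It therefore spends about $K(K/\ell)^{S-2}$ attempts per arrival, out of a budget of $O(\sqrt{\ell T})$. Ignoring $\ell$, the first arrival needs $T\approx K^{2S-2}$.

For the leading term, let the summit pay $1/2+\varepsilon$ and eject the learner after about $H/\varepsilon$ steps. Detecting the advantage takes $1/\varepsilon^2$ steps at the summit, and hence $1/(H\varepsilon)$ arrivals. These are unaffordable when $\varepsilon\ll H^{S-2}/\sqrt T$.

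## 5 Conclusion

The quadratic price of an unknown span relies on the freedom to go a long time without reward. When every window counts, the exponents grow linearly with the number of states, and we have determined them exactly. One gap remains in the known-reward model: for $S\ge3$, the best leading exponent lies between $S-3$ and $S-2$. We also leave open the optimal polynomial dependence on $S$ and $A$.

## Appendix A. Technical Lemmas

**Lemma A.1.** *Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le1$ and conditional variances $\sigma_t^2$. With probability at least $1-\delta/15$, all windows $J$ satisfy*
$$\Big|\sum_{t\in J}X_t\Big|\lesssim\sqrt{U\sum_{t\in J}\sigma_t^2}+U.$$

*Proof.* Freedman's (1975) inequality gives $\mathbb P(\sum_JX_t\ge x,\ \sum_J\sigma_t^2\le v)\le\exp(-x^2/(2(v+x)))$. Take a union bound over windows, both signs, and powers of two $1\le v\le2T$. ∎

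**Lemma A.2.** *With probability at least $1-\delta/3$, all epochs are valid.*

*Proof.* For an unvisited pair, $\mathcal C(s,a)$ is the whole space. Otherwise consider the first $n\le T$ samples of a pair, which we may take to be drawn in advance. Hoeffding's inequality gives $(\widehat r-r)^2\le U/n$ except with probability $2e^{-2U}$.

The method of types gives $\mathbb P(\mathrm{KL}(\widehat P\|P)>x)\le(n+1)^Se^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). Since $n+1\le e^U$, we obtain
$$\|\sqrt{\widehat P}-\sqrt P\|_2^2\le\mathrm{KL}(\widehat P\|P)\le 2SU/n$$
except with probability $e^{-SU}$. The total failure probability is at most $3SATe^{-2U}\le\delta/3$. ∎

**Lemma A.3 (Compounding Potential).** *Let $B>0$, $y\ge1$ and $W:\mathcal S\to\mathbb R$ with $\|W\|_{\rm sp}\le2yB$. There are functions $1\le\Phi\le8y^{S-1}$ and $0\le\Psi\le8y^{S-2}$ on $\mathcal S$ such that, for every state $s$ and distribution $p$,*
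$$p\Phi-\Phi(s)\ge\frac{\sigma}{B}\big(pW-W(s)\big)\qquad\text{for both }\sigma=\Phi(s)\text{ and }\sigma=\Psi(s).$$

*Proof.* Label the states so that $W_1\le\dots\le W_S$. Set $\Phi_1=1$, $\Psi_1=0$ and
$$\Phi_{i+1}=\Phi_i\Big(1+\frac{W_{i+1}-W_i}{B}\Big),\qquad\Psi_{i+1}=\Phi_i.$$
By the AM–GM inequality, $\Phi_{j+1}\le(1+2y/j)^j\le e^2y^j$ for $j\ge1$. This gives the stated ranges.

The points $(W_i,\Phi_i)$ are joined by segments of nondecreasing slopes $\Phi_i/B$. Hence $\Phi_j-\Phi_i\ge\sigma(W_j-W_i)/B$ for all $j$ and all $\sigma\in[\Psi_i,\Phi_i]$. Average over $j\sim p$. ∎

## Appendix B. Proof of Lemma 3.1

Both operators are monotone and commute with adding constants, and $\underline{\mathcal T}\le\overline{\mathcal T}$. The procedure has two phases.

**Phase 1.** For each $g'\in\{0,\xi,2\xi,\dots,1\}$, start from $V\equiv B/2$. While some state has $V(s)-\xi>\overline{\mathcal T}V(s)-g'$, lower $V(s)$ by $\xi$. Reject $g'$ if an entry becomes negative.

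The value $g'=0$ is accepted immediately. Keep the largest accepted $g'$ with its vector $V$, and put $g=\min\{1,g'+\xi\}$. The right inequality of (2) now holds.

**Phase 2.** While some state has $V(s)+\xi<\underline{\mathcal T}V(s)-g$, raise $V(s)$ by $\xi$. Fail if an entry exceeds $B$.

Each raise preserves the right inequality of (2), by monotonicity and $\underline{\mathcal T}\le\overline{\mathcal T}$. On termination the left inequality holds too. Each of the $T+2$ loops makes $O(SBT)$ updates.

Now let the epoch be valid and $B\ge2H$. Shift $h^\star$ into $[0,B/2]$, and note that $\underline{\mathcal T}h^\star\le\rho^\star+h^\star\le\overline{\mathcal T}h^\star$. For $g'\le\rho^\star$, Phase 1 maintains $V\ge h^\star$, since each lowered entry exceeds $\overline{\mathcal T}h^\star(s)-g'\ge h^\star(s)$. Every such $g'$ is accepted, so $g\ge\rho^\star$.

Likewise, Phase 2 maintains $V\le h^\star+B/2\le B$, since each raised entry is below $\underline{\mathcal T}h^\star(s)+B/2-g$. So the procedure does not fail. ∎

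The confidence sets always contain an MDP with strictly positive transition probabilities. Applying the same argument to that MDP shows that the doubling of $B$ terminates even in an invalid epoch.

## Appendix C. Proof of Theorem 3.2

Consider a valid epoch with level $B$ and plan $(g,V)$. For each pair $(s,a)$ define
$$x=g+V(s)-r(s,a)-P_{s,a}V,\qquad v=\mathbb V(P_{s,a},V),$$
$$d=\frac{12SU}{n(s,a)},\qquad w=3\sqrt{d(1+v)}+2Bd.$$
Here $x$ is the true gap and $w$ is a confidence width. Also let $f=(B-V)^2$.

**Lemma C.1.** *For every pair,*
$$c\le x_+\le2B,\qquad -w\le x\le c+w,\tag{3}$$
$$P_{s,a}f-f(s)\ge v-2B(1+x_-).\tag{4}$$

*Proof.* Write $p=P_{s,a}$. Validity gives $\overline Q_V\ge r+pV$, so $c\le x_+\le1+B\le2B$.

Take $(r',p')\in\mathcal C(s,a)$. The triangle inequality gives $(r'-r)^2+\|\sqrt{p'}-\sqrt p\|_2^2\le d$. Multiply the identity
$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$$
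by $V-pV$ and sum over states. Cauchy–Schwarz and $2\xi\le Bd$ yield
$$|r'+p'V-r-pV|\le\sqrt d+2\sqrt{dv}+Bd\le w-2\xi.$$
Taking the maximizer over $\mathcal C(s,a)$ gives $x\le c+w$. Taking the minimizer and using (2) gives $x\ge-w$.

For (4), we have $pf=v+(B-pV)^2\ge v+f(s)-2B(pV-V(s))_+$. Also $pV-V(s)=g-r-x\le1+x_-$. ∎

### C.1 The Learner Earns the Planned Gain

A subscript $t$ denotes evaluation at $(s_t,a_t)$, and a subscript $J$ denotes the sum over $t\in J$.

**Lemma C.2.** *With probability at least $1-\delta/3$, every window $J$ contained in a valid epoch satisfies*
$$\sum_{t\in J}(g-R_t)\lesssim\sqrt{B|J|D},\qquad\text{where }D=U+d_J.$$

*Proof.* Apply Lemma A.1 to the conditionally centered versions of five sequences: $R_t$, $V(s_{t+1})/B$, $f(s_{t+1})/B^2$, the launch indicator and the abort indicator. Here $B,V,f$ belong to the epoch containing $t$. Each variable is centered given everything that precedes its draw.

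**Step 1: The cost of probing.** The conditional variance of an indicator is at most its conditional mean. So the number of launches in $J$ is $\lesssim\sqrt{|J|/B}+U$. The number of aborts exceeds the number of launches by at most one. Hence the conditional abort probabilities also sum to $\lesssim\sqrt{|J|/B}+U$.

If $c_t>0$, then the action came from a probe whose abort probability was $c_t/(B+c_t)\ge c_t/(3B)$. Therefore
$$c_J\lesssim\sqrt{B|J|}+BU.$$

**Step 2: The cumulative variance.** We use a total variance argument as in Azar et al. (2017) and Zamir et al. (2026, Lemma 3.2). Since $f$ is a $2B$-Lipschitz function of $V$, we have $\mathbb V(P_t,f)\le4B^2v_t$. Summing (4), telescoping, and using $x_-\le w$ gives
$$v_J\lesssim B|J|+Bw_J+B\sqrt{Uv_J}+B^2U.$$
By Cauchy–Schwarz, $w_J\lesssim\sqrt{D(|J|+v_J)}+BD$. Substituting and solving the resulting quadratic inequality gives
$$|J|+v_J\lesssim B|J|+B^2D,\qquad w_J\lesssim\sqrt{B|J|D}+BD.$$

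**Step 3: Recombining.** We have
$$g-R_t=x_t+\big(P_tV-V(s_{t+1})\big)+\big(V(s_{t+1})-V(s_t)\big)+(r_t-R_t).$$
By (3), the sum over $J$ is
$$\lesssim c_J+w_J+\sqrt{U(|J|+v_J)}+BU\lesssim\sqrt{B|J|D}+BD.$$
The sum is also at most $|J|$, and $\min\{|J|,BD\}\le\sqrt{B|J|D}$. ∎

### C.2 Epochs That Underestimate the Gain Are Short

**Lemma C.3.** *Condition on the history at the start of a valid epoch with $\varepsilon=\rho^\star-g>0$, and put $y=2H/B$. With probability at least $1-3^{-U}$, the length of the epoch is*
$$\lesssim(SAU)^4B\Big((Ay)^{2S-2}+\frac{(Ay)^{2\kappa}}{\varepsilon^2}\Big).$$

*Proof.* Lemma 3.1 gives $y>1$, and clearly $\varepsilon\le1$. Let $\pi^\star$ attain the maximum in (1). In this proof $P,c,x,v,d,w$ are evaluated at $(s,\pi^\star(s))$.

**Step 1: A function with positive drift.** Let
$$\theta=\frac{\varepsilon}{8B},\qquad W=h^\star-V+\theta f,\qquad \Delta(s)=PW-W(s).$$
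Then $\|W\|_{\rm sp}\le H+9B/8\le2yB$. By (1), the drift of $h^\star-V$ is exactly $\varepsilon+x$. Together with (4), this gives
$$\Delta(s)\ge\tfrac34\varepsilon+x_++\theta v-2x_-.$$
Put $\zeta(s)=76Bd/\varepsilon$. By (3) and AM–GM,
$$2x_-\le2w\le\theta(1+v)+\frac{9d}{\theta}+4Bd\le\theta v+\frac\varepsilon8+\zeta(s).$$
If $c>0$, then $x\ge c$ by (3), so $\Delta(s)\ge\frac34\varepsilon+c$. If $c=0$, then $\Delta(s)\ge\varepsilon/2-\zeta(s)$.

Call $s$ *uncertain* if $c=0$ and $\zeta(s)>\varepsilon/4$. We have shown that
$$\Delta(s)\ge\begin{cases}-\zeta(s)&\text{if $s$ is uncertain,}\\ \varepsilon/4+c&\text{otherwise.}\end{cases}\tag{5}$$

**Step 2: One step of an optimal probe.** Take $\Phi$ and $\Psi$ from Lemma A.3, and define
$$F(s)=\frac{B}{B+c}\,P\Phi.$$
This is the expected potential after one step of the probe $\pi^\star$, counting an aborted probe as zero. Suppose $0\le\eta\le\bar\eta\le\varepsilon/(13B)$.

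If $s$ is not uncertain, use Lemma A.3 with $\sigma=\Phi(s)$, together with (5) and $c\le2B$:
$$F(s)\ge\Phi(s)\,\frac{B+c+\varepsilon/4}{B+c}\ge\Phi(s)\Big(1+\frac{\varepsilon}{12B}\Big).$$
It follows that
$$(1-\eta)F(s)\ge\Phi(s).\tag{6}$$

If $s$ is uncertain, then $F(s)=P\Phi\le8y^{S-1}$. Using $\sigma=\Psi(s)$ gives $F(s)\ge\Phi(s)-8y^{S-2}\zeta(s)/B$. Since $1<4\zeta(s)/\varepsilon$, we obtain
$$(1-\eta)F(s)\ge\Phi(s)-G\zeta(s),\qquad G=\frac{8y^{S-2}}B+\frac{32\bar\eta y^{S-1}}{\varepsilon}.\tag{7}$$

**Step 3: Accumulating potential.** Index time from the start of the epoch, and let its inner loop run forever with the plan frozen. Let $\Lambda$ be the first step at which the stopping rule applies. The real epoch has length at most $\Lambda$.

Let $\mathcal G_u$ be the history through the launch decision of step $u$, so that $\{\Lambda\ge u\}\in\mathcal G_u$. Let $\chi_u$ indicate that the active probe at this moment is $\pi^\star$. Define
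$$Y_u=\chi_u\Phi(s_u),\qquad\zeta_u=\chi_u\,\zeta(s_u)\,\mathbb 1\{s_u\text{ is uncertain}\}.$$
When $\zeta_u>0$, the probe cannot be aborted, so $\pi^\star(s_u)$ is played. Each pair is played at most $n(s,a)$ times up to step $\Lambda$. Thus, on every trajectory,
$$\sum_{u\le\Lambda}\zeta_u\le Z:=\frac{912\,BS^2U}{\varepsilon}.\tag{8}$$

A launch selects $\pi^\star$ with probability $A^{-S}$, and $\Phi\ge1$. Hence
$$\mathbb E[Y_{u+1}\mid\mathcal G_u]\ge(1-\eta_{u+1})\chi_uF(s_u)+\eta_{u+1}A^{-S}.$$
Let $N\ge169B/\varepsilon^2$ be a multiple of $U$, and set $\bar\eta=1/\sqrt{BN}\le\varepsilon/(13B)$. For $N\le u<2N$ we have $\bar\eta/2\le\eta_{u+1}\le\bar\eta$. So (6) and (7) give
$$\mathbb E[Y_{u+1}-Y_u\mid\mathcal G_u]\ge\tfrac12\bar\eta A^{-S}-G\zeta_u.\tag{9}$$

**Step 4: The epoch ends.** Split $[N,2N)$ into $U$ blocks $[i,j)$ of length $N/U$. Multiply (9) by $\mathbb 1\{\Lambda\ge u\}$, sum over a block, and take expectations given $\mathcal G_i$. The increments of $Y$ telescope to at most $8y^{S-1}$. Using (8),
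$$\frac{\sqrt{N/B}}{2UA^S}\ \mathbb P(\Lambda\ge j\mid\mathcal G_i)\le8y^{S-1}+GZ.$$
Substituting $G$ and $Z$ gives
$$\mathbb P(\Lambda\ge j\mid\mathcal G_i)\lesssim(SAU)^2\left((Ay)^{S-1}\sqrt{\frac BN}+(Ay)^{S-2}\sqrt{\frac B{N\varepsilon^2}}+(Ay)^{S-1}\frac B{N\varepsilon^2}\right).$$

For all $S\ge2$ we have $S-2\le\kappa$ and $S-1\le2\kappa$. Take $N$ to be a sufficiently large universal constant times the bound in the lemma, rounded up to a multiple of $U$. Then $N\ge169B/\varepsilon^2$, and the probability above is at most $1/3$. Iterating over the blocks gives $\mathbb P(\Lambda\ge2N)\le3^{-U}$. ∎

### C.3 Combining the Epochs

There are at most $T$ epochs, and $T3^{-U}\le\delta/3$. So with probability at least $1-\delta$, the conclusions of Lemmas A.2, C.2 and C.3 all hold. On this event $2H_0\le B\le\max\{2H_0,4H\}$ throughout.

Every completed epoch doubles a count or makes it positive, so there are $\lesssim SAU$ epochs. At the $j$th visit to a pair we have $n(s,a)\ge j/2$, so $\sum_{t\le T}d_t\lesssim S^2AU^2$.

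Split a window $I$ into its intersections $J$ with the epochs, and let $g_t$ be the planned gain at time $t$. Lemma C.2 and Cauchy–Schwarz give
$$\sum_{t\in I}(g_t-R_t)\lesssim SU\sqrt{A\max\{H_0,H\}\,|I|}.\tag{10}$$
If $H\le H_0$, then $g_t\ge\rho^\star$ by Lemma 3.1. This proves the first claim.

Now let $H>H_0$, and consider an epoch with $\varepsilon=\rho^\star-g>0$. For $j\ge1$, the quantity $B(2AH/B)^j$ is nonincreasing in $B$, so it is at most $2H_0z^j$. Lemma C.3 therefore gives
$$|J|\lesssim(SAU)^4H_0\big(z^{2S-2}+z^{2\kappa}/\varepsilon^2\big).$$
If the first term is the larger one, use $\varepsilon|J|\le|J|$. Otherwise use $\varepsilon|J|=\sqrt{\varepsilon^2|J|}\sqrt{|J|}$. In both cases,
$$\varepsilon|J|\lesssim(SAU)^4H_0z^{2S-2}+(SAU)^2z^\kappa\sqrt{H_0|J|}.$$

Sum over the epochs using Cauchy–Schwarz, and add (10), whose right side is $SU\sqrt{zH_0|I|}$. This proves the second claim. The last claim follows from $\operatorname{Reg}(I)\le|I|$, the inequality $\min\{a,b\}\le\sqrt{ab}$, and $\kappa\le S-1$. ∎

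## Appendix D. Proofs of Theorems 3.5 and 3.6

### D.1 The Corridor

Fix an integer $m\ge1$ and a real $K\ge1$. The MDP has corridor states $1,\dots,m$ and a *summit* $m+1$, and it starts in state $1$.

- In corridor state $i$, the action `quit` pays $1/2$ and moves to state $1$.
- In corridor state $i$, the action `push` pays $0$. It moves to $i+1$ with probability $1/K$ and otherwise stays. We call such a step an *attempt*.
- At the summit, both actions pay an independent Bernoulli$(\mu)$ reward. The action `quit` moves to state $1$. The action `push` moves to state $1$ with probability $q$ and otherwise stays.

Any further actions are copies of `quit`. The MDP is communicating. We use four instances, with $0<\varepsilon\le1/4$:

| MDP | $\mu$ | $q$ | $\rho^\star$ | $h^\star(i)$ |
|---|---|---|---|---|
| $M_0$ | $1$ | $1$ | $1/2$ | $\frac12\mathbb 1\{i=m+1\}$ |
| $M_1$ | $1$ | $0$ | $1$ | $(i-1)K$ |
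| $M_0'$ | $1/2$ | $\varepsilon/(mK)$ | $1/2$ | $0$ |
| $M_1'$ | $1/2+\varepsilon$ | $\varepsilon/(mK)$ | $\frac{1/2+\varepsilon}{1+\varepsilon}$ | $(i-1)K\rho^\star$ |

Substitution verifies (1) in each row. The solution is unique up to an additive constant. Indeed, the MDP is unichain when $q>0$, and in $M_1$ the only gain-optimal policy always pushes and is unichain. For $m=1$, the pair $M_0,M_1$ is essentially that of Zamir et al. (2026).

The MDPs $M_0$ and $M_1$ have the same deterministic rewards and agree until the summit is entered. Let $p_L$ be their common probability of entering it during the first $L$ steps. Corridor rewards are at most $1/2$, so
$$\mathbb P_{M_1}\big(\operatorname{Reg}([L])\ge L/2\big)\ge1-p_L.\tag{11}$$

To place $M_0'$ and $M_1'$ in the known-reward model, split the summit into two states that pay $0$ and $1$ under every action. Every transition into the summit, including from the summit itself, selects the second state with probability $\mu$. The gain is unchanged, and the state paying $j$ has bias $h^\star(m+1)+j-\mu$. This uses one extra state and raises the span by at most $1$.

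**Lemma D.1.** *Fix $X_{\rm tot},X_{\rm run}>0$. Let $\tau$ be the first time the learner chooses an attempt that brings the total number of attempts above $X_{\rm tot}$, or the number of consecutive attempts above $X_{\rm run}$. Set $\tau=\infty$ if there is none. The expected number of moves from state $m$ to the summit at steps $t<\tau$ is at most*
$$\frac{X_{\rm tot}}K\Big(\frac{X_{\rm run}}K\Big)^{m-1}.$$

*Proof.* Let $\nu_i$ be the expected number of attempts in state $i$ at steps $t<\tau$. The event $\{t<\tau\}$ is determined before the transition at step $t$, so the expected number of these attempts that succeed is $\nu_i/K$.

Clearly $\nu_1\le X_{\rm tot}$. For $i\ge2$, each stay in state $i$ begins with a success in state $i-1$, and the attempts within a stay are consecutive. Hence $\nu_i\le X_{\rm run}\nu_{i-1}/K$. The quantity to be bounded is $\nu_m/K$. ∎

In the next two proofs we take $K=\bar H/S=4\ell\lambda$ and $X_{\rm run}=4\ell$. All four instances then have span at most $mK+1\le\bar H$, and $M_0$ and $M_0'$ have span at most $1$.

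In $M_0$ and $M_0'$, a run of $n$ consecutive attempts has regret $n/2$. On the event of Definition 3.4 this is at most $\sqrt{\ell n}$, so $n\le X_{\rm run}$.

### D.2 Proof of Theorem 3.5

Take $m=S-1$ and $X_{\rm tot}=2\sqrt{\ell L}$. Suppose that on $M_0$ the event of Definition 3.4 holds and the summit is first entered at step $t\le L$. Then $\operatorname{Reg}([t])$ is half the number of attempts so far, so that number is at most $X_{\rm tot}$. Thus $t<\tau$. By Lemma D.1 and Markov's inequality,
$$p_L\le\frac18+\frac12\sqrt{L/\ell}\ \lambda^{-(S-1)}\le\frac14.$$
Now apply (11). ∎

### D.3 Proof of Theorem 3.6

Take $m=k+1$, splitting the summit in the known-reward model. Set
$$X_{\rm tot}=6\sqrt{\ell T},\qquad\varepsilon=\frac{\lambda^k}{600\,S\sqrt{\ell T}}.$$
The hypotheses give $\varepsilon\le1/4$ and $\varepsilon\sqrt T\ge20$. Write $\mathbb P_0$ and $\mathbb P_1$ for the laws under $M_0'$ and $M_1'$.

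**Step 1: Few attempts.** Let $E$ be the sum of $R_t-\mu$ over the steps $t\le T$ spent at the summit. Under either law, with the corresponding $\mu$, this is a martingale sum of variance at most $T/4$. So $E\le2\sqrt T$ with probability at least $15/16$.

Under $\mathbb P_0$, the number of attempts equals $2\operatorname{Reg}([T])+2E$. Steadiness then gives $\mathbb P_0(\tau\le T)\le3/16$.

**Step 2: Little information.** Let $N_\top$ count the steps $t\le\min\{\tau,T\}$ spent at the summit. Each such step leaves the summit with conditional probability at least $q$, and there are no more departures than arrivals. By Lemma D.1,
$$\mathbb E_0N_\top\le\frac{X_{\rm tot}\lambda^{-k}}{Kq}=\frac{6m\sqrt{\ell T}}{\lambda^k\varepsilon}\le\frac1{100\varepsilon^2}.$$

Consider the history up to step $\min\{\tau,T\}$, excluding the state that follows it. The two MDPs differ only in one Bernoulli draw per summit step. By the chain rule, the divergence between the two laws of this history is
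$$\mathbb E_0N_\top\cdot\mathrm{kl}\big(\tfrac12,\tfrac12+\varepsilon\big)\le3\varepsilon^2\,\mathbb E_0N_\top\le0.03.$$
Pinsker's inequality bounds their total variation distance by $1/8$.

**Step 3: Regret.** Markov's inequality gives $\mathbb P_0(N_\top>T/5)\le1/8000$. Therefore
$$\mathbb P_1\big(\tau>T,\ N_\top\le T/5,\ E\le2\sqrt T\big)\ge1-\tfrac3{16}-\tfrac1{8000}-\tfrac18-\tfrac1{16}>\tfrac12.$$
On this event the total reward is at most $T/2+\varepsilon T/5+2\sqrt T$. In $M_1'$ we have $\rho^\star\ge1/2+2\varepsilon/5$. Hence
$$\operatorname{Reg}([T])\ge\varepsilon T/5-2\sqrt T\ge\varepsilon T/10,$$
which is the stated bound. ∎

## Appendix E. Proofs of Corollaries 3.7 and 3.8

**Proof of Corollary 3.7.** Sufficiency follows from Theorem 3.2 with $H_0=A$ and $\delta=1/8$.

Conversely, suppose $(\alpha,\beta)$ is attainable. The corresponding learners are $\ell$-steady with $\ell$ polylogarithmic in $T$. Let $\bar H\to\infty$ with $T=\lceil\bar H^{2S+2\beta}\rceil$, so that $\ell=\bar H^{o(1)}$ and $\lambda=\bar H^{1-o(1)}$.

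Since $\bar H^\beta\le\sqrt T$, the assumed guarantee bounds the total regret by $\bar H^{\alpha+o(1)}\sqrt T$. If $k\ge1$, Theorem 3.6 gives total regret at least $\bar H^{k-o(1)}\sqrt T$. The two events intersect, so $\alpha\ge k$. For $k=0$ this inequality is trivial.

Next apply Theorem 3.5 with $L=\lfloor\ell\lambda^{2S-2}/16\rfloor=\bar H^{2S-2-o(1)}$. Comparing with the guarantee on $[L]$ gives
$$2S-2\le\max\{\alpha+S-1,\ \beta\}.$$
Together these are the stated conditions. ∎

**Proof of Corollary 3.8.** For Part 1, take $m=2$ and
$$K=\frac{\sqrt{T/b}}8,\qquad X_{\rm tot}=8b\sqrt T,\qquad X_{\rm run}=\frac{\sqrt T}{2048b^2}.$$
On $M_1$ we have $H=2K$, so the guarantee bounds the regret by $T/4+T/16<T/2$. By (11), $p_T\ge15/16$.

On $M_0$, each summit step is preceded by two successful attempts of its own. The total regret is therefore at least a quarter of the number of attempts. The guarantee bounds it by $2b\sqrt T$, so there are at most $X_{\rm tot}$ attempts with probability at least $15/16$.

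The bound in Lemma D.1 equals $1/4$. Hence a run of more than $X_{\rm run}$ attempts occurs on $M_0$ with probability at least $\frac{15}{16}-\frac1{16}-\frac14>\frac12$.

For Part 2, suppose such constants exist. Fix $S>1+2C/(1-\omega)$ and let $T\to\infty$. Take $m=S-1$ and
$$K=T^{(1-\omega)/(2C)},\qquad X_{\rm tot}=T,\qquad X_{\rm run}=\big(2(S\log3T)^C\big)^{1/(1-\omega)}.$$
On $M_1$ the guarantee bounds the total regret by $T^{(1+\omega)/2+o(1)}<T/2$, so $p_T\ge7/8$.

On $M_0$, with probability at least $7/8$, the guarantee excludes runs of more than $X_{\rm run}$ attempts. Lemma D.1 then gives
$$p_T\le\frac18+\frac{T\,X_{\rm run}^{S-2}}{K^{S-1}}=\frac18+o(1),$$
a contradiction. ∎
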